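# Controllability of Formations with One-Sided Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study formations of $N$ agents in $\mathbb R^n$ in which every edge of the interaction digraph is restricted to be attractive or repulsive. Suppose that the digraph is strongly connected and that $N>n+1$. If all edges are attractive, the system is a consensus protocol and the formation can only shrink. We show that it can nevertheless be steered from every non-degenerate configuration to every non-degenerate shape, exactly up to translation and positive scaling, if and only if the underlying graph is neither bipartite nor a cycle of length at least four. The same condition governs symmetric weights, and we extend the classification to weakly connected digraphs. For bipartite graphs with a vertex of degree at least three, and $N>n+2$, we determine which shapes can be reached from everywhere. For arbitrary signs on a strongly connected digraph, we characterize controllability by a finite coloring game that does not depend on $n$. We solve the game for connected undirected signed graphs with independent weights in the two directions of an edge. Such a system is controllable on non-degenerate configurations exactly when the graph is not balanced, not antibalanced, and not a cycle.

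## I. Introduction

Let $G=(V,E)$ be a digraph with $V=\{1,\dots,N\}$, and let $x_i\in\mathbb R^n$ be the position of agent $i$. We consider the system

$$
\dot x_i=\sum_{i\to j\in E}u_{ij}(t)\,(x_j-x_i), \tag{1}
$$

whose controls are the integrable weights $u_{ij}$. Chen, Belabbas and Başar [1] proved that (1) is approximately path-controllable over an open dense set when $G$ is weakly connected and each of its maximal strong components has more than $n+1$ vertices. Related results treat symmetric weights [2], the linear maps that local rules can compute [3], and ensembles of formations [4]. These works let every weight take both signs. Every motion can then be reversed, and the Lie algebra of the control vector fields determines what can be reached.

In many uses of (1), the sign of a weight cannot be chosen. Consensus and pursuit laws only attract, and each link of an antagonistic network has a fixed sign [5]. In this paper we ask which of these systems are controllable. The sign restriction leaves the Lie algebra unchanged, so the rank condition cannot answer the question.

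Under pure attraction the convex hull of the agents never grows. The most one can ask for is therefore control of the *shape*, that is, of the configuration up to translation and positive scaling. Our main result is that this is possible on every strongly connected digraph with $N>n+1$, apart from bipartite graphs and cycles. In particular, on all other such digraphs, the ordinary consensus protocol can form any non-degenerate shape merely by switching its links on and off. We also characterize controllability for every assignment of signs to a strongly connected digraph.

On the complete graph, reachability by attraction without rescaling is the subject of the embedding problem for stochastic matrices [6], [7]. The closest result on shapes that we know is due to Guan [8], who obtains one-sided shape control when the agents move along lines through a centroid. That proof uses the fact that the control fields sum to a dilation, an identity that a sparse graph need not provide.

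The obstructions that appear below are classical forms of positivity and variation diminishing [5], [9], [10]. The new point is that there are no others in the classes of graphs that we treat. Our proofs use the theory of semigroups in $\mathrm{SL}(d)$ due to San Martin and Tonelli [11], in a form close to the invariant cone criterion of Castelani, Cossich, Santana and Viscovini [12]. For attractive digraphs we combine it with sliding-puzzle moves, which go back to Wilson [13] and to the flow semigroups of Rhodes [14]. Mixed signs require a new puzzle, which we introduce here.

Section II states the results. Section III reduces controllability to a spectral condition on transition matrices. Section IV treats pure attraction, and Section V treats mixed signs. Conclusions follow, and two lemmas are proved in the Appendix.

## II. Preliminaries and Statement of the Main Results

### A. Signed digraphs

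The **underlying graph** of a digraph is the simple graph obtained by forgetting directions. A **branch vertex** is a vertex with at least three neighbors in the underlying graph. A strong component is **maximal** if no edge leaves it.

In a **signed digraph**, each edge has a sign $\sigma_{ij}=\pm1$, and the controls must satisfy $\sigma_{ij}u_{ij}\ge0$. Positive edges are **attractive** and negative edges are **repulsive**. We allow two parallel edges of opposite signs, which together model an unrestricted weight. We write $-G$ for $G$ with all signs reversed.

An **undirected signed graph** is a simple graph with signed edges. We regard it as a signed digraph that contains both directions of each edge, with independent controls. It is **balanced** if $V$ splits into two classes, one possibly empty, such that the edges between the classes are exactly the repulsive ones. It is **antibalanced** if $-G$ is balanced.

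The **reciprocal system** on an undirected graph is (1) with the restriction $u_{ij}=u_{ji}\ge0$.

### B. Configuration space

A configuration is the $N\times n$ matrix $p$ with rows $x_i^\top$. It is **non-degenerate** if the $x_i$ affinely span $\mathbb R^n$. As in [1], let $Q$ be the set of configurations whose restriction to each maximal component is non-degenerate. For $\lambda>0$ and $c\in\mathbb R^n$, we write $\lambda p+c$ for the configuration with positions $\lambda x_i+c$, and call it a **homothetic copy** of $p$.

**Definition 1.** System (1) is **controllable** if every $p\in Q$ can be steered to every $q\in Q$ in finite time. It is **shape-controllable** if every $p\in Q$ can be steered in finite time to a homothetic copy of every $q\in Q$.

No rotation, reflection or relabeling of the target is allowed. We now state the main theorem.

**Theorem 1.** *Let $G$ be a weakly connected digraph whose edges are all attractive and whose maximal components each have more than $n+1$ vertices. System (1) is shape-controllable if and only if*

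1. *$G$ has exactly one maximal component, and*
2. *the underlying graph of that component is neither bipartite nor a cycle of length at least four.*

*The reciprocal system on a connected graph with $N>n+1$ is shape-controllable if and only if the graph satisfies condition 2.*

Bipartite graphs include trees and grids. The next theorem describes what can still be done on them.

**Theorem 2.** *Consider system (1) on a strongly connected attractive digraph, or the reciprocal system on a connected graph. Suppose that $N>n+2$ and that the underlying graph is bipartite, with classes $V'$ and $V''$, and has a branch vertex. A homothetic copy of $q\in Q$ can be reached from every $p\in Q$ if and only if the edge vectors of $q$,*

$$
x_a-x_b,\qquad a\in V',\ b\in V'' \text{ adjacent},
$$

*positively span $\mathbb R^n$.*

### C. A coloring game

Let $G$ be a signed digraph and let $2\le k\le N-1$. A **position** is a coloring of $V$ with $k$ colors in which every color is used. Each edge $i\to j$ provides a move.

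- If the edge is attractive, **$i$ copies $j$**: vertex $i$ takes the color of $j$. The move is legal unless it makes a color disappear.
- If the edge is repulsive, **$i$ expels toward $j$**: every *other* vertex that has the color of $i$ takes the color of $j$. The move is legal if $i$ and $j$ have different colors.

**Definition 2.** $G$ is **$k$-odd** if from every position one can reach two positions that differ by an odd permutation of the $k$ colors.

**Theorem 3.** *Let $G$ be a strongly connected signed digraph with $N>n+1$.*

1. *System (1) is shape-controllable if and only if $G$ is $k$-odd for every $k=2,\dots,N-1$.*
2. *It is controllable if and only if, in addition, edges of both signs occur. In that case every $N\times N$ matrix with unit row sums and positive determinant is the transition matrix of an admissible control.*

**Theorem 4.** *Let $G$ be a connected undirected signed graph with $N>n+1$. System (1) is controllable if and only if $G$ is not balanced, not antibalanced, and not a cycle.*

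**Corollary 1.** *Let $G$ be a strongly connected attractive digraph with $N>n+1$ that satisfies condition 2 of Theorem 1.*

1. *Shape control can be achieved by the unit-weight consensus protocol over a time-varying subgraph of $G$ that has one edge at a time and switches finitely often.*
2. *Adding any one repulsive edge makes the system controllable.*

*Proof.* The proof of Theorem 1 uses only controls of the form in part 1. Part 2 follows from Theorems 1 and 3, because adding an edge preserves the property of being $k$-odd. ∎

## III. The Semigroup of Transition Matrices

In this section $G$ is a strongly connected signed digraph with $N\ge3$, or the system is reciprocal on a connected graph with $N\ge3$.

### A. The semigroup and its interior

Let $A_{ij}=e_i(e_j-e_i)^\top$. The **generators** of the system are the matrices $\sigma_{ij}A_{ij}$. In the reciprocal case they are $A_{ij}+A_{ji}=-\alpha\alpha^\top$, where $\alpha=e_i-e_j$. Let $\mathcal S$ be the semigroup of finite products of matrices $e^{tB}$, with $B$ a generator and $t\ge0$. Every element of $\mathcal S$ is a transition matrix of (1). By the Lie–Trotter formula, every transition matrix is a limit of elements of $\mathcal S$.

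For a strongly connected digraph, the $A_{ij}$ generate the Lie algebra of all zero row-sum matrices [1]. The corresponding connected group is

$$
\mathcal G=\{M: M\mathbf 1=\mathbf 1,\ \det M>0\}.
$$

In the reciprocal case we let $\mathcal G$ be the subgroup that also fixes $\mathbf 1^\top$. Its Lie algebra $\mathfrak{gl}(\mathbf 1^\perp)$ is again generated by the generators (compare [2]). Indeed, if $\alpha,\beta$ belong to adjacent edges, then $[\alpha\alpha^\top,\beta\beta^\top]$ is a nonzero multiple of $\alpha\beta^\top-\beta\alpha^\top$. Bracketing once more with $\alpha\alpha^\top$ yields $\alpha\beta^\top+\beta\alpha^\top$ modulo $\alpha\alpha^\top$. The identity

$$
[\alpha\beta^\top,\beta\gamma^\top]=2\alpha\gamma^\top-(\gamma^\top\alpha)\beta\beta^\top
$$

then gives $\alpha\gamma^\top$ for all pairs of edges, by connectedness.

We use Krener's theorem [15]: if a family of smooth vector fields satisfies the Lie algebra rank condition at a point, then every neighborhood of that point contains a nonempty open set reachable from it by finitely many forward flows. Hence the interior $\operatorname{int}\mathcal S$ of $\mathcal S$ in $\mathcal G$ is dense in $\mathcal S$.

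Multiplying an element of $\operatorname{int}\mathcal S$, on either side, by an invertible limit of elements of $\mathcal S$ gives an element of $\operatorname{int}\mathcal S$. The interior is also path-connected. To see this, join $I$ to $g$ and to $h$ by paths in $\mathcal S$. If $g,h\in\operatorname{int}\mathcal S$, these give paths in $\operatorname{int}\mathcal S$ from $g$ to $gh$ and from $h$ to $gh$.

Set $W=\mathbb R^N/\mathbb R\mathbf 1$ and $d=N-1$. Each $M\in\mathcal G$ acts on $W$. Rescaling this action by a positive number gives an element $\bar M\in\mathrm{SL}(W)$. Define

$$
\mathcal O=\{\bar M: M\in\operatorname{int}\mathcal S\}.
$$

This is a nonempty, open, path-connected subsemigroup of $\mathrm{SL}(W)$.

The next lemma is a special case of the theory in [11]. We prove it in the Appendix for completeness. Eigenvalues are always listed by decreasing modulus.

**Lemma 1.** *Let $O$ be a nonempty open subsemigroup of $\mathrm{SL}(d,\mathbb R)$, $d\ge2$. Let $D$ be the set of complete flags to which every complete flag can be carried by an element of $O$.*

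1. *$O$ contains an element with distinct positive eigenvalues, and $D$ is nonempty.*
2. *Suppose that some element of $O$ has $|\lambda_m|=|\lambda_{m+1}|$. Then a flag in $D$ remains in $D$ when its $m$-dimensional subspace is changed and its other subspaces are kept.*
3. *If $D$ contains every flag, then $O=\mathrm{SL}(d,\mathbb R)$.*

We will also use the following elementary fact.

**(F)** *An open additive semigroup in a finite-dimensional real vector space that contains a finite positively spanning set contains $0$.*

Indeed, the spanning vectors can be moved to nearby rational vectors, and then a combination with positive integer coefficients vanishes.

### B. A spectral criterion

Let $1\le m\le d-1$. Call an operator on $W$ **$m$-negative** if $|\lambda_m|>|\lambda_{m+1}|$ and $\lambda_1\cdots\lambda_m<0$. Equivalently, its $m$-th exterior power has a simple, strictly dominant, negative eigenvalue. This is an open condition.

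We say that **level $m$ is free** if some element of $\mathcal S$ is $m$-negative on $W$. Let $\Sigma_m$ be the closure of the set of positive multiples of the operators induced by $\mathcal S$ on $\Lambda^mW$. It is a semigroup.

**Lemma 2.**

1. *If $\Sigma_m$ contains an operator of rank one with negative trace, then level $m$ is free.*
2. *If level $m$ is free, then some element of $\mathcal O$ has $|\lambda_m|=|\lambda_{m+1}|$.*
3. *For a signed digraph, level $m$ is free for $G$ if and only if level $d-m$ is free for $-G$.*

*Proof.* An operator close to one of rank one with negative trace has a simple, strictly dominant, negative eigenvalue. This proves part 1.

For part 2, density gives an $m$-negative $g\in\mathcal O$. Join $g$ to $g^2$ by a path in $\mathcal O$. If $|\lambda_m|>|\lambda_{m+1}|$ along the whole path, then $\lambda_1\cdots\lambda_m$ is real, continuous and nonzero on it. This is impossible, since the product is negative at $g$ and positive at $g^2$.

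For part 3, the semigroup of $-G$ is $\mathcal S^{-1}$. An operator of positive determinant is $m$-negative if and only if its inverse is $(d-m)$-negative. ∎

**Proposition 1.** *For $N>n+1$, the following are equivalent:*

- *(a) the system is shape-controllable;*
- *(b) every level is free;*
- *(c) $\mathcal O=\mathrm{SL}(W)$.*

*Proof.* Assume (b). Any two flags are joined by a chain in which one subspace changes at a time. By Lemma 2(2) and Lemma 1, $D$ contains every flag, and (c) follows.

Assume (c). The columns of a configuration in $Q$ give $n$ independent vectors of $W$. Since $n<d$, the group $\mathrm{SL}(W)$ is transitive on such $n$-frames. This gives (a).

Assume (a) and fix $m$. Take $g\in\mathcal O$ with distinct positive eigenvalues, and use its eigenvectors as a basis $w_1,\dots,w_d$ of $W$. Every nonzero vector of $W$ is the first column of a configuration in $Q$. So some transition matrix $T$ maps $w_1$ to a multiple of $w_d$.

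The element $h=g\bar T$ belongs to $\mathcal O$, and its upper left $m\times m$ minor vanishes. Perturb $h$ within $\mathcal O$ to make this minor negative. As $r\to\infty$, positive multiples of $\Lambda^m(hg^r)$ converge to an operator of rank one whose trace is that minor. Lemma 2(1) gives (b). ∎

**Proposition 2.** *If $G$ is a signed digraph with edges of both signs and $\mathcal O=\mathrm{SL}(W)$, then $\mathcal S=\mathcal G$.*

*Proof.* We first recover the scale. Let $B$ be the generator of an edge of sign $\sigma$. In a suitable basis of $W$, the matrix $e^{tB}$ acts as $\operatorname{diag}(e^{-\sigma t},1,\dots,1)$. Choose $M\in\operatorname{int}\mathcal S$ that acts on $W$ as $\rho w$, where $\rho>0$ and $w$ is a signed cyclic permutation of this basis with determinant one. Then $(Me^{tB})^{2d}$ acts as $\rho^{2d}e^{-2\sigma t}I$.

Since both signs occur, the open additive semigroup

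$$
\{s\in\mathbb R:\ \text{some element of }\operatorname{int}\mathcal S\text{ acts on }W\text{ as }e^sI\}
$$

contains numbers of both signs. By (F) it contains $0$. An open semigroup containing the identity of a connected Lie group is the whole group. Hence $\operatorname{int}\mathcal S$ maps onto $\mathrm{GL}^+(W)$.

It remains to recover the translations. The set

$$
Y=\{\beta\in\mathbf 1^\perp: I+\mathbf 1\beta^\top\in\operatorname{int}\mathcal S\}
$$

is a nonempty open additive semigroup. Fix $\beta\in Y$ with $\beta\neq0$. Given $g\in\mathrm{SL}(W)$, choose $a,a'\in\mathcal S$ that act on $W$ as $g$ and $g^{-1}$. Then $a'a=I+\mathbf 1\beta_0^\top$ for some $\beta_0$, and for every integer $r\ge1$,

$$
a'(I+\mathbf 1\beta^\top)^ra=I+\mathbf 1(\beta_0+r\,a^\top\beta)^\top\in\operatorname{int}\mathcal S .
$$

As $g$ varies, $a^\top\beta$ takes every nonzero value in $\mathbf 1^\perp$. Taking $r$ large, we see that $Y$ contains a finite positively spanning set. By (F), $I\in\operatorname{int}\mathcal S$, and so $\mathcal S=\mathcal G$. ∎

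From now on we put $k=m+1$ and identify $\Lambda^mW$ with the subspace $\mathbf 1\wedge\Lambda^m\mathbb R^N$ of $\Lambda^k\mathbb R^N$. This identification respects the action of every matrix that fixes $\mathbf 1$.

## IV. Attractive Interactions

### A. Free levels

**Lemma 3.** *Consider a strongly connected attractive digraph, or the reciprocal system on a connected graph.*

1. *If there is a branch vertex, the levels $1,\dots,N-3$ are free.*
2. *If the underlying graph is not bipartite, level $N-2$ is free.*

*Proof.* It suffices to find a limit $L$ of elements of $\mathcal S$ that has rank $k$ and satisfies $\operatorname{tr}\Lambda^kL<0$. Indeed, the range of $L$ contains $\mathbf 1$, so $\Lambda^kL$ has rank one with range in $\Lambda^mW$, and Lemma 2(1) applies. Part 1 concerns $2\le k\le N-2$, and part 2 concerns $k=N-1$.

*Digraphs.* For a map $f:V\to V$, define $M_f$ by $(M_fx)_l=x_{f(l)}$. The limit of $e^{tA_{ij}}$ as $t\to\infty$ is $M_f$, where $f$ is the *collapse* that sends $i$ to $j$ and fixes all other vertices. So $M_f$ is a limit of elements of $\mathcal S$ whenever $f$ is a composition of collapses along edges.

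Collapses against the direction of an edge are also available, as observed by Rhodes and Nehaniv [14, Lemma 4]. Suppose that $1\to2$ lies on the cycle $1\to2\to\dots\to\ell\to1$, with $\ell\ge3$. Apply the collapses $1\to2$, $\ell\to1$, $(\ell-1)\to\ell,\dots,2\to3$ in this order. The resulting map permutes $\{1,3,\dots,\ell\}$ cyclically and identifies $2$ with $1$. Its $(\ell-1)$-st power is the collapse of $2$ onto $1$.

Now place labeled pebbles on a set $J$ of $k$ vertices. Sliding a pebble to an empty neighbor in the underlying graph is a collapse. Suppose that a sequence of slides returns the pebbles to $J$ by an odd permutation. Follow it by collapses that move every other vertex into $J$ and fix $J$. The resulting map $f$ has image $J$ and permutes $J$ oddly. Hence $M_f$ has rank $k$ and $\operatorname{tr}\Lambda^kM_f=-1$.

For part 1, let $o$ have distinct neighbors $a,b,c$. Put pebbles on $a$ and $b$, leave $o$ and $c$ empty, and put the other $k-2\le N-4$ pebbles elsewhere. The slides $a\to o\to c$, then $b\to o\to a$, then $c\to o\to b$ exchange two pebbles.

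For part 2, move the single empty vertex once around an odd cycle. This permutes an even number of pebbles cyclically, which is an odd permutation.

*Reciprocal systems.* Given a partition of $V$ into $k$ connected blocks, averaging within each block is a limit of transition matrices. It is an orthogonal projection of rank $k$. Its $k$-th exterior power is the orthogonal projection onto the wedge of the indicator vectors of the blocks. The trace of a product of orthogonal projections onto lines has the sign of the cyclic product of the inner products of consecutive spanning vectors.

For part 1, take a spanning tree containing $oa$, $ob$, $oc$. Delete these three edges and $k-2$ others. This leaves $k+2$ connected blocks, among them $B_0\ni o$, $B_1\ni a$, $B_2\ni b$, $B_3\ni c$. Let $B$ be the union of these four. For $s=1,2,3$, replace them by the two connected blocks $B_s$ and $B\setminus B_s$. The corresponding wedge is, up to sign,

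$$
v_s=\mathbf 1_{B_s}\wedge\mathbf 1_B\wedge\omega ,
$$

where $\omega$ comes from the remaining blocks. For $s\ne t$ we have $\langle v_s,v_t\rangle=-|B_s||B_t|\,\|\omega\|^2<0$. The product of the three projections therefore has the required property.

For part 2, average in turn across the edges of an odd cycle, oriented cyclically. The wedge for the edge $ij$ is proportional to the Hodge dual of $e_i-e_j$. Consecutive vectors $e_i-e_j$ have negative inner product, and the cycle has odd length. So the trace is negative. ∎

### B. Obstructions

The following facts are of a familiar kind; compare [9], [10].

**Lemma 4.** *Let $x(t)\in\mathbb R^N$, $0\le t\le T$, be a solution of (1) with $n=1$.*

1. *Suppose that $G$ is attractive and its underlying graph is bipartite with classes $V',V''$. If $x_a\ge x_b$ for all adjacent $a\in V'$ and $b\in V''$ at time $T$, then the same holds at time $0$.*
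2. *Suppose that $G$ is contained in an undirected signed cycle. Let $\nu(x)$ be the number of edges of the cycle with $\sigma_{ij}x_ix_j<0$. If $x(0)$ and $x(T)$ have no zero entry, then $\nu(x(T))\le\nu(x(0))$.*

*Proof.* In reversed time, the differences $x_a-x_b$ satisfy a linear system with nonnegative coefficients. This proves part 1.

For part 2, the exponential of a generator replaces $x_i$ by $\alpha x_i+\beta\sigma_{ij}x_j$, with $\alpha>0$ and $\beta\ge0$. If this changes the sign of $x_i$, the edge $ij$ ceases to be counted by $\nu$, and at most one other edge starts to be counted. Now approximate the transition matrix by an element of $\mathcal S$, and perturb $x(0)$ so that no intermediate vector has a zero entry. ∎

### C. Proof of Theorem 1

We need one more lemma, to place the agents outside the maximal component.

**Lemma 5.** *Let $G$ be a strongly connected attractive digraph with $N>n+1$ and $\mathcal O=\mathrm{SL}(W)$. For any $q\in Q$, $j\in V$ and $y\in\mathbb R^n$, there is a configuration in $Q$ with $x_j=y$ that an element of $\mathcal S$ carries exactly to $q$.*

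*Proof.* Some $H\in\operatorname{int}\mathcal S$ acts on $W$ as a positive scalar $\lambda$. Determinants on $\mathcal S$ are at most one and $H$ is an interior point, so $\lambda<1$. Thus

$$
H=\lambda I+(1-\lambda)\mathbf 1\pi^\top,\qquad \pi^\top\mathbf 1=1.
$$

After a small perturbation we may assume that $\pi\neq e_j$. The matrix $H^{-r}$ dilates a configuration $p$ by $\lambda^{-r}$ about the point $p^\top\pi$.

The group $\mathcal G$ is transitive on $Q$, so $U=(\operatorname{int}\mathcal S)^{-1}q$ is open. It contains a homothetic copy of every element of $Q$. Since $n<d$, some $n$-frame in $W$ is annihilated by the covector $\pi-e_j$. Hence $U$ contains a configuration $p^0$ whose $j$-th agent is at $c=(p^0)^\top\pi$.

The vectors $\pi$ and $e_j$ are independent. For large $r$, we can therefore find $p^r\in U$ near $p^0$ with

$$
(p^r)^\top\pi=c,\qquad x_j=c+\lambda^r(y-c).
$$

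The configuration $H^{-r}p^r$ has the required properties. ∎

*Proof of Theorem 1.* **Necessity.** Each maximal component evolves on its own, and its convex hull never grows. Two maximal components with disjoint hulls thus keep disjoint hulls, and cannot reach a shape in which the hulls meet. This proves condition 1.

The maximal component must itself be shape-controllable. Suppose it is bipartite. By Lemma 4(1), a first coordinate whose edge differences have both signs cannot reach one whose edge differences are all positive.

Suppose it is a cycle of length at least four, numbered in cyclic order. Start from a first coordinate $x$ with increasing entries. Then $\nu(x-c\mathbf 1)\le2$ for all $c$. A homothetic copy $y$ of $(1,-1,1,-1,\dots,-1)$ has $\nu(y-c\mathbf 1)=4$ for an interval of values of $c$. Subtracting a constant from a solution gives a solution, so $y$ cannot be reached, by Lemma 4(2).

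These arguments also apply to the reciprocal system, whose controls are a special case.

**Sufficiency.** A connected graph that satisfies condition 2 is not bipartite, and it either is a triangle or has a branch vertex. By Lemma 3 all levels are free. Proposition 1 then settles the reciprocal case and the strongly connected case.

In general, let $V_1$ be the maximal component, and fix $p,q\in Q$. List the other vertices $f_1,\dots,f_s$ by nonincreasing directed distance to $V_1$. Choose a shortest path from $f_t$ to $V_1$, and call its endpoint $j_t$.

Let $p^{(s+1)}$ be the restriction of $q$ to $V_1$. Working backward with Lemma 5, choose non-degenerate configurations $p^{(s)},\dots,p^{(1)}$ of $V_1$ such that

- $p^{(t)}$ can be steered exactly to $p^{(t+1)}$, and
- in $p^{(t)}$, agent $j_t$ is at the position that $q$ assigns to $f_t$.

Steer $V_1$ from its initial configuration to a homothetic copy $\lambda p^{(1)}+c$, and then through all the configurations $\lambda p^{(t)}+c$. At stage $t$, hold $V_1$ still and let the agents on the path from $f_t$ approach their successors one by one, starting next to $j_t$. This brings $f_t$ arbitrarily close to its position in $\lambda q+c$, and it does not move $f_1,\dots,f_{t-1}$. So for every $q\in Q$, some homothetic copy of $q$ lies in the closure of $\mathcal Sp$.

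Finally, the rank condition holds at every point of $Q$ by [1]. By Krener's theorem for the reversed fields, there is a nonempty open set $U\subset Q$ whose points can be carried to $q$ by $\mathcal S$. Apply the preceding paragraph to a target in $U$. It shows that $p$ can be steered into $\lambda U+c$ for some $\lambda>0$ and $c$. From there it can be steered exactly to $\lambda q+c$. ∎

### D. Proof of Theorem 2

**Necessity.** Suppose that the edge vectors of $q$ lie in a closed half-space through the origin. By Lemma 4(1), the same is true of every configuration from which a homothetic copy of $q$ can be reached. But the vectors along a spanning tree can be prescribed freely, and there are at least $n+1$ of them. So some $p\in Q$ has positively spanning edge vectors.

**Sufficiency.** For an edge $e=ab$ with $a\in V'$ and $b\in V''$, let $\eta_e\in W^*$ be the covector $x_a-x_b$. Let $C$ be the convex cone generated by the $\eta_e$. Its interior $C^\circ$ consists of their strictly positive combinations. If $\eta=\sum_l\eta_lx_l\in C^\circ$, then $\eta_l>0$ on $V'$ and $\eta_l<0$ on $V''$.

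If $B$ is a generator supported on $e$ and $\eta\in C^\circ$, these signs give

$$
\eta\circ e^{-tB}=\eta+s\,\eta_e,
$$

where $s$ runs through $[0,\infty)$ as $t$ does. Therefore $\{\eta\circ M^{-1}:M\in\mathcal S\}=\eta+C$. For $\eta,\eta'\in C^\circ$ we have $\eta'-\varepsilon\eta\in C$ when $\varepsilon>0$ is small. It follows that $\mathcal S$ preserves the family of hyperplanes

$$
\mathcal H=\{\ker\eta:\eta\in C^\circ\}
$$

and carries any member of it to any other.

Let $D$ be the set of flags in Lemma 1 for $O=\mathcal O$. The levels $1,\dots,d-2$ are free by Lemma 3(1). So by Lemmas 1 and 2, whether a flag belongs to $D$ depends only on its hyperplane. A flag in $D$ can be reached from a flag with hyperplane in $\mathcal H$, so its own hyperplane is in $\mathcal H$. Since $D$ is nonempty and invariant under $\mathcal S$, it consists of all flags with hyperplane in $\mathcal H$.

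Now suppose that the edge vectors of $q$ positively span $\mathbb R^n$. A strictly positive combination of them vanishes, so the columns of $q$ lie in some $H=\ker\eta$ with $\eta\in C^\circ$.

An element of $\mathcal O$ that preserves $H$ multiplies $\eta$ by a positive number, since it preserves $C^\circ$. Its restriction to $H$ thus has positive determinant. The normalized restrictions form an open subsemigroup of $\mathrm{SL}(H)$. By the description of $D$, this semigroup is transitive on the flags of $H$. By Lemma 1(3), it equals $\mathrm{SL}(H)$.

The columns of any $p\in Q$ lie in a hyperplane, so an element of $\mathcal O$ carries them into $H$. Since $n<N-2=\dim H$, a second element carries them to a positive multiple of the frame of $q$. ∎

## V. Attractive and Repulsive Interactions

### A. From the system to the game

Let $G$ be a strongly connected signed digraph. To a position $c$ with color classes $B_1,\dots,B_k$, assign the vector

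$$
v_c=\mathbf 1_{B_1}\wedge\dots\wedge\mathbf 1_{B_k}\in\Lambda^mW .
$$

Two such vectors are proportional only if the positions define the same partition. They are opposite exactly when the positions differ by an odd permutation of the colors.

Let $e$ be the edge $i\to j$, and let $\hat A$ be the derivation of $\Lambda^k\mathbb R^N$ induced by $A_{ij}$. Since $A_{ij}$ has rank one, $\Lambda^k(I+sA_{ij})=I+s\hat A$. Define

$$
T_e=\begin{cases}I+\hat A&\text{if $e$ is attractive},\\-\hat A&\text{if $e$ is repulsive}.\end{cases}
$$

Since $A_{ij}^2=-A_{ij}$, we have, in the two cases respectively,

$$
\Lambda^ke^{tA_{ij}}=e^{-t}I+(1-e^{-t})T_e,\qquad \Lambda^ke^{-tA_{ij}}=I+(e^t-1)T_e. \tag{2}
$$

Thus every word in the $T_e$ belongs to $\Sigma_m$. Conversely, every element of $\mathcal S$ acts as a nonnegative combination of words, the empty word included.

The operators $T_e$ play the game:

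$$
T_ev_c=\begin{cases}v_{c'}&\text{if the move $e$ is legal at $c$ and leads to $c'$},\\0&\text{otherwise}.\end{cases} \tag{3}
$$

For an attractive edge this holds because $I+A_{ij}$ copies the $j$-th entry into the $i$-th. For a repulsive edge, $T_ev_c=0$ if $i$ and $j$ have the same color. If instead $i\in B_1$ and $j\in B_2$, say, then the factor $\mathbf 1_{B_1}\wedge\mathbf 1_{B_2}$ is replaced by

$$
e_i\wedge\mathbf 1_{B_2}-\mathbf 1_{B_1}\wedge e_i=e_i\wedge\mathbf 1_{(B_1\cup B_2)\setminus\{i\}} .
$$

The generators generate $\mathfrak{gl}(W)$, which acts irreducibly on $\Lambda^mW$. So the images of any nonzero vector under the words span $\Lambda^mW$, as do its images under $\mathcal S$. Together with (3), this gives a useful principle.

**(R)** *If a sequence of moves is legal from some position, then from every position one can reach a position from which it is legal.*

**Lemma 6.** *Some word $R$ in the $T_e$ has rank one on $\Lambda^mW$.*

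*Proof.* Choose a spanning tree directed toward a root. Use the differences $z_i=x_i-x_{\mathrm{parent}(i)}$ as coordinates on $W$, listing parents before children. The matrix $A_{ij}$ of the tree edge $e$ leaving $i$ is then triangular. Its only nonzero diagonal entry is $-1$, at $i$.

Hence $T_e$ is triangular in the induced basis of $\Lambda^mW$, which is indexed by $m$-element sets $J$ of non-root vertices. For an attractive edge, the diagonal entry at $J$ is $1$ if $i\notin J$ and $0$ otherwise. For a repulsive edge, it is $1$ if $i\in J$ and $0$ otherwise.

The tree has $d$ edges, so it has $m$ repulsive edges or $d-m$ attractive ones. The product of the corresponding $T_e$ is triangular with exactly one nonzero diagonal entry. A high power of it has rank one. ∎

**Proposition 3.** *Level $k-1$ is free if and only if $G$ is $k$-odd.*

*Proof.* By Lemma 6 and (3), we can write $Rw=\varphi(w)v$, where $v$ is the vector of a position and $\varphi$ is a nonzero linear functional.

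Suppose that $G$ is $k$-odd. There are words $a,b$ with $av=-bv\ne0$. By irreducibility, some word $h$ has $\varphi(hav)\neq0$. The operators $haR$ and $hbR$ have rank one and opposite nonzero traces. Lemma 2(1) shows that the level is free.

Conversely, suppose that no two positions reachable from $c$ have opposite vectors. The word $R$ maps the vector of a reachable position to zero or to the vector of a reachable position. Hence $\varphi$ does not take both signs on these vectors. By (2), after changing the sign of $\varphi$ if necessary,

$$
\varphi(Mv_c)\ge0\qquad\text{for all }M\in\mathcal S. \tag{4}
$$

Suppose that $M\in\mathcal S$ is $m$-negative. Let $\mu<0$ be its dominant eigenvalue on $\Lambda^mW$, with spectral projection $\Pi$. By irreducibility there are $a,b\in\mathcal S$ with $\varphi(a\Pi bv_c)\neq0$. Then $\mu^{-r}\varphi(aM^rbv_c)$ has a nonzero limit. So $\varphi(aM^rbv_c)$ eventually alternates in sign, contrary to (4). ∎

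*Proof of Theorem 3.* Part 1 follows from Propositions 1 and 3.

If only one sign occurs, the convex hull of the agents is monotone in time, and the system is not controllable. If both signs occur and the system is shape-controllable, then $\mathcal S=\mathcal G$ by Propositions 1 and 2. Finally, $\mathcal G$ is transitive on $Q$, because the matrix $(\mathbf 1,p)$ has rank $n+1<N$ for every $p\in Q$. ∎

Proposition 3 and Lemma 2(3) also give a duality for the game:

$$
G\text{ is $k$-odd}\iff -G\text{ is $(N+1-k)$-odd}. \tag{5}
$$

### B. Undirected signed graphs

**Lemma 7.** *A connected undirected signed graph that is not balanced and not a cycle is $2$-odd.*

*Proof.* Suppose not. Let $\mathcal R$ be the set of positions reachable from some position, chosen so that no two members of $\mathcal R$ differ by exchanging the two colors.

Let $i$ be an endpoint of a repulsive edge. By (R), $\mathcal R$ contains a position in which $i$ is alone in its color. This position is unique. Call the color of $i$ in it $\gamma(i)$.

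If the ends of a repulsive edge $ij$ have different colors in a position of $\mathcal R$, then either end can expel. So these colors must be $\gamma(i)$ and $\gamma(j)$. In particular $\gamma(i)\neq\gamma(j)$ for every repulsive edge.

We record one more consequence.

**(∗)** *Suppose that $\gamma(i)$ is defined, that an attractive path joins $i$ to $l$, and that $l$ has a repulsive neighbor $w$ outside the path. Then $\gamma(l)=\gamma(i)$.*

To see this, start with $i$ alone in its color and copy that color along the path. The moves are legal because $w$ keeps the other color. The ends of $lw$ now have different colors, which proves (∗).

Suppose that no repulsive edge has its ends joined by an attractive path. Then (∗) shows that $\gamma$, where defined, is constant on each component of the attractive subgraph. This makes $G$ balanced, contrary to assumption.

So some cycle has exactly one repulsive edge. Take a shortest such cycle, consisting of the repulsive edge $ij$ and an attractive path $P$. It has no chord, since a chord of either sign would give a shorter one. As $G$ is connected and is not a cycle, some $l\in P$ has a neighbor $w\notin P$.

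If $lw$ is repulsive, (∗) gives $\gamma(i)=\gamma(l)=\gamma(j)$, a contradiction.

If $lw$ is attractive, we may assume by symmetry that $l\ne j$. Start with $i$ alone in its color, and copy $\gamma(i)$ along all of $P$. Vertex $w$ keeps the color $\gamma(j)$. Now copy that color from $w$ through $l$ back to $i$. Vertex $j$ keeps the color $\gamma(i)$. The ends of $ij$ then have different colors, but $i$ has color $\gamma(j)$. This is again a contradiction. ∎

For the intermediate values of $k$, the signs do not matter.

**Lemma 8.** *An undirected signed tree with a branch vertex is $k$-odd for $3\le k\le N-2$.*

The proof is in the Appendix.

*Proof of Theorem 4.* Suppose that $G$ is not balanced, not antibalanced, and not a cycle. Then both signs occur. Every tree is balanced, so $G$ is not a path, and it therefore has a branch vertex.

By Lemma 7, both $G$ and $-G$ are $2$-odd. By (5), $G$ is also $(N-1)$-odd. For the remaining values of $k$, apply Lemma 8 to a spanning tree that contains three edges at a branch vertex. Theorem 3 shows that the system is controllable.

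For the converse, consider the first coordinate $x\in\mathbb R^N$. If $G$ is balanced, let $\epsilon_i=\pm1$ indicate the two classes. The variables $\epsilon_ix_i$ satisfy a linear system with nonnegative off-diagonal coefficients. So the orthant $\{\epsilon_ix_i\ge0\}$ is invariant, and the system is not controllable. The antibalanced case follows by reversing time. On an unbalanced cycle, $\nu$ takes both values $1$ and $3$ on nonconstant vectors, and Lemma 4(2) rules out controllability. ∎

**Remark 1.** Theorem 4 requires both directions of each edge. Take the attractive edges $1\to2\to3\to4$ and the repulsive edges $4\to1$ and $1\to3$. This digraph is strongly connected, and its underlying signed graph is not balanced, not antibalanced, and not a cycle. Yet the set $x_1\le x_2\le x_3\le x_4$ is invariant. Theorem 3 accounts for such additional obstructions.

## VI. Conclusions

We have determined which of the digraphs covered by the theorem of [1] allow control of the shape of a formation by attraction alone. There must be a single maximal component, and it must be neither bipartite nor a cycle of length at least four. For arbitrary signs on a strongly connected digraph with $N>n+1$, controllability is decided by a coloring game, which we have solved for undirected signed graphs.

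Two questions remain open. Our proofs give no estimate of the time needed or of the factor by which an attractive formation must shrink. The game also has exponentially many positions, and we do not know whether it can be decided in polynomial time for general signed digraphs.

## Appendix

### Proof of Lemma 1

Call a matrix *regular* if its eigenvalues are distinct and positive. A regular matrix $g$ has an attracting flag $f^+(g)$, spanned by its eigenvectors in decreasing order of the eigenvalues. We have $g^rf\to f^+(g)$ for an open dense set of flags $f$.

If $g\in O$ is regular, then $f^+(g)\in D$. Indeed, for any flag $f$, the open set $Of$ meets the basin of $f^+(g)$. A power of $g$ carries a point of the intersection into $O^{-1}f^+(g)$, which is an open neighborhood of $f^+(g)$. Note also that $OD\subset D$.

**Part 1.** Take any $g\in O$ and put it in real block triangular form. Group equal real eigenvalues in pairs, so that the $1\times1$ diagonal blocks are distinct and each $2\times2$ block has either a double real eigenvalue or a nonreal pair.

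Perturb each $2\times2$ block, keeping its determinant, so that its eigenvalues are nonreal with arguments in $\pi\mathbb Q$. Use different arguments for different blocks. The perturbed matrix lies in $O$ and has distinct eigenvalues with the same moduli as those of $g$. A power $h\in O$ of it is diagonalizable over $\mathbb R$ with positive eigenvalues. A further small change of these eigenvalues gives a regular element of $O$. Hence $D\ne\emptyset$.

**Part 2.** If $g$ has $|\lambda_m|=|\lambda_{m+1}|$, then $h$ has $\lambda_m=\lambda_{m+1}$. Fix an eigenbasis $w_1,\dots,w_d$ of $h$ in weakly decreasing order of the eigenvalues. We may replace $w_m,w_{m+1}$ by any basis of their plane and then perturb the eigenvalues to be strictly decreasing. So $D$ contains a whole *$m$-pencil*, that is, the set of all flags that agree with a given flag outside dimension $m$.

Given $f\in D$, some element of $O$ carries a flag of this pencil to $f$. It carries the whole pencil onto the $m$-pencil through $f$, which therefore lies in $D$.

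**Part 3.** Take a regular $g\in O$ and a basis in which $g$ is diagonal with decreasing entries. Let $f^+$ and $f^-$ be the flags whose stabilizers are the upper and the lower triangular matrices.

Let $w\in\mathrm{SL}(d,\mathbb R)$ be a signed permutation matrix. By assumption there are $a,b\in O$ with $af^+=wf^+$ and $bwf^-=f^-$. Thus

$$
a=w\delta u,\qquad b=l\delta'w^{-1},
$$

where $\delta,\delta'$ are diagonal, $u$ is upper unipotent and $l$ is lower unipotent. As $r\to\infty$, the matrices

$$
g_r=(g^{-r}u^{-1}g^r)\,g\,(g^rl^{-1}g^{-r})
$$

converge to $g$. For large $r$ they belong to $O$, and so does

$$
a\,g^r g_r\,g^r\,b=w\,\delta\,g^{2r+1}\delta'\,w^{-1}.
$$

The square of this matrix is positive and diagonal. Its logarithm is $(4r+2)\,w(\log g)w^{-1}$ plus a term independent of $r$.

The permutations of $\log g$ span the space of traceless diagonal matrices and sum to zero, so they span it positively. Hence the open additive semigroup

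$$
\{X\text{ traceless and diagonal}: e^X\in O\}
$$

contains a finite positively spanning set. By (F), $I\in O$, and so $O=\mathrm{SL}(d,\mathbb R)$. ∎

### Proof of Lemma 8

Let $T$ be an undirected signed tree, and write $T/e$ for the tree obtained by contracting the edge $e$. We first establish three reductions.

**(a)** *If $e$ is attractive and $T/e$ is $k$-odd, then $T$ is $k$-odd.*

Let $e=ij$. By (R), from any position we can reach one in which $i$ and $j$ have the same color. Such positions are the positions of $T/e$. A move by a vertex other than $i$ and $j$ has the same effect in both games. A legal move of the merged vertex along an edge at $i$ is carried out by making that move at $i$ and then letting $j$ copy $i$. Edges at $j$ are treated in the same way.

**(b)** *If $e$ is repulsive and $T/e$ is $(k-1)$-odd, then $T$ is $k$-odd.*

This follows by applying (a) to $-T$ and using (5).

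**(c)** *Let $k=N-2$ and let $\ell$ be a leaf. If $T-\ell$ has two attractive edges and is $(k-1)$-odd, then $T$ is $k$-odd.*

Two copy moves make both of these edges monochromatic; if the edges share a vertex, both outer ends copy it. These moves are legal from a position in which the edges are already monochromatic. By (R), we can therefore make both edges monochromatic starting from any position. As there are $N-2$ colors, $\ell$ is then alone in its color. The game on $T-\ell$ can now be played with the other colors without affecting $\ell$.

We prove the lemma by induction on $N\ge5$.

**Inductive step.** Let $N\ge6$. Call $e$ *removable* if $T/e$ has a branch vertex. An edge fails to be removable only if $T$ has a single branch vertex, of degree three, and the edge joins it to a leaf. So at most two edges are not removable, and some pendant edge is removable.

If $4\le k\le N-3$, apply (a) or (b) to any removable edge. Otherwise $k=3$ or $k=N-2$, and by (5) we may assume that $k=N-2$. If some removable edge is repulsive, apply (b). If none is, then $T$ has at least $N-3\ge3$ attractive edges, and we apply (c) to the leaf of a removable pendant edge. In each case the smaller tree is covered by the induction hypothesis.

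**Base case.** Let $N=5$ and $k=3$. The tree consists of a vertex $o$, three neighbors $a,b,c$ of $o$, and a leaf $\ell$ attached to one of these four vertices. By (5), we may assume that $oa$ and $oc$ are attractive.

If $ob$ is attractive too, then $T-\ell$ is $2$-odd by Lemma 3(1) and Proposition 3, and (c) applies. So assume that $ob$ is repulsive.

Write a position as the string of colors of $(a,o,c,b,\ell)$. Call it *good* if $a,b,c$ have distinct colors and $\ell$ has the color of $b$. Up to the names of the colors, a good position has the form $X{*}ZYY$. From it, consider two sequences of moves.

- Let $o$ copy $a$, let $b$ expel toward $o$, let $o$ copy $c$, and let $a$ copy $o$. The result is $ZZZYX$.
- Make the same moves with $a$ and $c$ exchanged. The result is $XXXYZ$.

The two results differ by the transposition of $X$ and $Z$. It therefore suffices to reach a good position.

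By (R), we can give $a,o,c$ a common color, and so reach a position $XXXYZ$. The following moves are available in every case:

- From $XXXYZ$, let $o$ expel toward $b$ and let $a$ copy $o$. This gives $XXYYZ$.
- From $XXZYZ$, let $o$ copy $c$. This gives $XZZYZ$.
- From $XZZYZ$, let $o$ expel toward $b$ and let $c$ copy $o$. This gives the good position $XZZYY$.

Since $a$ and $c$ play symmetric roles, the table lists all possibilities for the edge at $\ell$.

| Edge at $\ell$ | Start | Moves | Result |
|---|---|---|---|
| $o\ell$ attractive | $XXXYZ$ | $o$ copies $\ell$; $c$ copies $o$ | $XZZYZ$ |
| $o\ell$ repulsive | $XXXYZ$ | $o$ expels toward $\ell$; $a$ copies $o$ | $XXZYZ$ |
| $c\ell$ attractive | $XXYYZ$ | $c$ copies $\ell$ | $XXZYZ$ |
| $a\ell$ repulsive | $XXXYZ$ | $a$ expels toward $\ell$ | $XZZYZ$ |
| $b\ell$ attractive | $XXYYZ$ | $b$ copies $\ell$ | $XXYZZ$ |
| $b\ell$ repulsive | $XXYYZ$ | $b$ expels toward $\ell$ | $XXZYZ$ |

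The position $XXYZZ$ is good, and each of the other results leads to a good position by the moves listed above. ∎
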